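\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem,booktabs}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\Dis}{\mathrm{Dis}}

\begin{document}
\title{Approximate inclusion beyond the arity restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the implication problems for finite sets of quantity and ratio approximate inclusion atoms over finite teams. H\"aggblom proposed axiomatizations for both under arity restrictions. For quantity atoms, we show that the proposed rules are incomplete even under the restriction, and extend them to a sequent system that is complete for all arities. The system uses auxiliary variables and case distinctions, and we prove that no $k$-ary axiomatization exists. With approximations written in binary, the problem is coNEXPTIME-complete. For ratio atoms, the problem is undecidable already for atoms of arity at most two. Thus the known completeness theorem for unary ratio atoms has no effective extension to any larger arity bound.
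\end{abstract}

\section{Introduction}

An inclusion dependency that fails for a few values can still say much about a database. To reason with such dependencies, we need to know which error bounds follow from which others. We study this question in team semantics, where a table is viewed as a set of assignments and an inclusion dependency as an atom $x\subseteq y$ \cite{Galliani}.

For exact inclusion, Casanova, Fagin and Papadimitriou \cite{CFP} gave a complete axiomatization and proved that implication is PSPACE-complete. H\"aggblom \cite{H} introduced two approximate variants. The \emph{quantity} atom $x\subseteq_n y$ bounds the number of values of $x$ missing from $y$ by $n$, and the \emph{ratio} atom $x\subseteq_p y$ bounds it by a fraction $p$ of the size of the team. For quantity atoms, Theorems~1 and~2 of \cite{H} state completeness of five rules and PSPACE-completeness, provided that no assumption has larger arity than the conclusion. For ratio atoms, completeness and a PTIME algorithm are obtained in the unary case, and higher arities are left open.\footnote{All our statements about \cite{H} refer to the arXiv version.}

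At higher arities, approximate atoms can count. Take a team that lists the staff on duty in three shifts $x_1,x_2,x_3$. Suppose that all line-ups but one also occur rotated by one shift. Rotation preserves the number of line-ups, so all but one also occur rotated in the opposite direction. The rules of \cite{H} give only ``all but two'', since they must rotate twice. Hence Theorem~1 of \cite{H} does not hold as stated. A comparable gap in the axiomatization of approximate dependence \cite{V} was found in \cite{FHHH}.

For quantity atoms, we add four rules and prove completeness for finite assumption sets of any arities. Derivations use auxiliary variables and case distinctions, and we show that rules with a bounded number of atoms as premises cannot suffice. We also give a sufficient condition for completeness of the five original rules. With approximations in binary, implication is coNEXPTIME-complete. This holds for atoms of arity at most two, and also under the restriction of \cite{H}, so the PSPACE bound stated there fails unless PSPACE $=$ NEXPTIME.

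For ratio atoms, we answer the open question negatively: implication is $\Pi^0_1$-complete for atoms of arity at most two, so no effective proof system is sound and complete. Undecidability is classical for inclusion together with functional dependencies \cite{CV,M}. Dependencies and finiteness have also been used to force bijections \cite{CKV} and tiled tori \cite{TW}. We have no functional dependencies, and our ratio atoms force a torus only up to errors. The proof therefore rests on a count: if a tiling problem has no solution, then each attempt to start one causes an error of its own.

\section{Preliminaries}

A \emph{team} $T$ is a finite set of assignments $s$ of values to a common set of variables. For a sequence $x$ of variables, let $T[x]=\{s(x)\mid s\in T\}$. The two sides of an atom are repetition-free sequences of the same positive length, called the \emph{arity}. The \emph{error} of $x\subseteq y$ in $T$ is
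\[ e_T(x,y)=|T[x]\setminus T[y]|. \]
We write $\Sigma\models\varphi$ if every team that interprets the variables involved and satisfies $\Sigma$ also satisfies $\varphi$. Assumption sets are finite, and numbers are written in binary.

\begin{lemma}\label{basic}
Let $T,T'$ be sets of assignments over the same variables, possibly infinite. For a function $f$ on values, let $fT=\{f\circ s\mid s\in T\}$.
\begin{enumerate}[label=(\roman*)]
\item $e_{fT}(u,v)\le e_T(u,v)$.
\item If $T$ and $T'$ share no values, then $e_{T\cup T'}(u,v)=e_T(u,v)+e_{T'}(u,v)$.
\item If $e_T(x,y)>n$, then $e_{fT}(x,y)>n$ for some $f$ taking at most $(n+1)|x|+1$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
Each tuple in $fT[u]\setminus fT[v]$ is the image of one in $T[u]\setminus T[v]$, which gives (i). Item (ii) is immediate. For (iii), pick $n+1$ tuples in $T[x]\setminus T[y]$. Let $f$ fix their entries and send all other values to one new value. Each picked tuple is then its own only preimage.
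\qed\end{proof}

Our lower bounds use the standard simulation of machines by tiles (see, e.g., \cite{vEB}). A \emph{tile} is a quadruple of colours, listed as west, east, south and north. A \emph{solution} of a tile set is a nonempty rectangle of its tiles in which touching sides agree and all outer sides have the colour white, written $\circ$. A \emph{machine} is a nondeterministic Turing machine with one tape, infinite to the right. It starts in state $q_0$ on the first cell of a blank tape and moves its head at each step. Its accepting state $q_f$ has no transitions and is entered only on the first cell.

\begin{lemma}\label{tiles}
From a machine $M$ one can compute in polynomial time a tile set $W$, with exactly one tile whose west and south are both white, such that:
\begin{enumerate}[label=(\roman*)]
\item If $M$ accepts within $P-2$ steps, then $W$ has a $P\times P$ solution.
\item If $W$ has a solution, then $M$ accepts.
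\end{enumerate}
\end{lemma}
\begin{proof}
Let $q$ range over states and $\sigma$ over tape symbols, with $\sqcup$ the blank. Take
\[\begin{array}{ll}
\text{bottom tiles} & (\circ,\alpha,\circ,q_0{\sqcup}),\ (\alpha,\alpha,\circ,\sqcup),\ (\alpha,\circ,\circ,\#),\\
\text{top tiles} & (\circ,\omega,q_f\sigma,\circ),\ (\omega,\omega,\sigma,\circ),\ (\omega,\circ,\#,\circ),\\
\text{copy tiles} & (\circ,\circ,\gamma,\gamma)\text{ for }\gamma\in\{\sigma,q_f\sigma,\#\},\\
\text{arrival tiles}\quad & (q^R,\circ,\sigma,q\sigma),\ (\circ,q^L,\sigma,q\sigma).
\end{array}\]
For a transition from $(q,\sigma)$ to $(r,\tau)$, add $(\circ,r^R,q\sigma,\tau)$ if it moves right and $(r^L,\circ,q\sigma,\tau)$ if it moves left.

For (i), write the run between a bottom row and a top row, repeating its last configuration as needed. For (ii), the first row of a solution begins with a segment whose north sides spell the initial configuration followed by $\#$. Consider only these columns. Above a non-accepting configuration, no bottom tile fits. No top tile fits either, since the leftmost one would need $q_f$. So the next row spells a successor configuration followed by $\#$. As the last row has white north sides, $q_f$ must appear.
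\qed\end{proof}

\section{Quantity approximate inclusion}

We begin with the semantics and the rules of \cite{H}.

\begin{definition}[\cite{H}]
For $n\in\mathbb N$, $T\models x\subseteq_n y$ means that $e_T(x,y)\le n$. We write $\vdash_Q$ for derivability by the following rules, in which corresponding sequences have equal lengths.
\begin{gather*}
\frac{}{x\subseteq_0x}\,(Q1)\qquad
\frac{x\subseteq_nz\quad z\subseteq_my}{x\subseteq_{n+m}y}\,(Q2)\qquad
\frac{xyz\subseteq_nuvw}{xzy\subseteq_nuwv}\,(Q3)\\
\frac{xy\subseteq_nuv}{x\subseteq_nu}\,(Q4)\qquad
\frac{x\subseteq_ny}{x\subseteq_{n+m}y}\,(Q5)
\end{gather*}
\end{definition}

\begin{proposition}\label{counter}
The atom $x_1x_2x_3\subseteq_1x_2x_3x_1$ implies $x_2x_3x_1\subseteq_1x_1x_2x_3$, but this is not derivable by $Q1$--$Q5$.
\end{proposition}
\begin{proof}
The sets $T[x_1x_2x_3]$ and $T[x_2x_3x_1]$ have the same finite size, so their two differences have the same size. Let $\rho$ be the renaming $x_1\mapsto x_2\mapsto x_3\mapsto x_1$ that fixes all other variables. By induction, each derivable atom has the form $w\subseteq_m\rho^j(w)$ with $0\le j\le m$. The conclusion requires $j\ge2$.
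\qed\end{proof}

The proof in \cite{H} removes a constant tuple from the values of $y$. This also removes it from every rearrangement of $y$, which here includes $x$. With tuples of distinct values, part of that argument can be recovered.

Fix a finite set of variables and a set $S$ of repetition-free sequences of length $l$ over it. Let $T_S$ consist of the assignments $s$ into $\{*,1,\dots,l\}$ that take each number at most once and satisfy $s(w)=1\dots l$ only for $w\in S$. Consider a tuple over $\{*,1,\dots,l\}$ of length $|u|$ with no repeated number. If it omits some number, it lies in $T_S[u]$, since we can assign $*$ outside $u$. Otherwise it is determined by the sequence $I$ of the positions of $1,\dots,l$. It then lies in $T_S[u]$ exactly when the sequence $u_I$ of the variables at these positions is in $S$. Hence
\begin{equation}\label{cut}
e_{T_S}(u,v)=|\{I\mid u_I\in S,\ v_I\notin S\}|.
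\end{equation}

\begin{proposition}
Suppose that for each $u\subseteq_kv\in\Sigma$ with $k>0$, at most one sequence $w$ of variables from $u$ satisfies $\Sigma\vdash_Qx\subseteq_nw$. If $\Sigma\models x\subseteq_ny$, then $\Sigma\vdash_Qx\subseteq_ny$.
\end{proposition}
\begin{proof}
For sequences $w$ of length $|x|$ over the variables involved, let $d(w)$ be the least $m$ with $\Sigma\vdash_Qx\subseteq_mw$, or $\infty$ if there is none. Assume $d(y)>n$. For $0\le i\le n$, let $S_i=\{w\mid d(w)\le i\}$, and let $T$ be a union of copies of the teams $T_{S_i}$ with disjoint values. By (\ref{cut}) and Lemma~\ref{basic}, $e_T(x,y)>n$. For $u\subseteq_kv\in\Sigma$ we have $d(v_I)\le d(u_I)+k$. So each $I$ contributes at most $k$ to $e_T(u,v)$, and nothing unless $d(u_I)\le n$. Thus $T\models\Sigma$.
\qed\end{proof}

\subsubsection{A complete system.}
For the general case, we reserve a countably infinite set of variables, called \emph{names}, that do not occur in the implication problem. A \emph{sequent} $\Gamma\Rightarrow\Delta$ is a pair of finite sets of atoms. It is \emph{valid} if every nonempty team in which all names are constant, and which satisfies $\Gamma$, satisfies some atom of $\Delta$. New variables in derivations are also used in \cite{M,HK}, and the format of our sequent rules follows \cite{Negri}.

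Let $a,b,a^0,a^1,\dots$ be repetition-free sequences of names, and put
\[ D(a^0,\dots,a^k;v)=\{a^i\subseteq_0v\mid i\le k\}\cup\{a^i\subseteq_0a^j\mid i<j\le k\}. \]

\begin{definition}
We add one rule for atoms and three rules for sequents.
\begin{enumerate}[align=left]
\item[$(Q6)$] If $b_i\subseteq_0a_i$ for all $1\le i\le|a|=|b|$, then $a\subseteq_0b$.
\item[$(Q7)$] Let $a\subseteq_0u\in\Gamma$, let $z$ be a variable not in $u$, and let $c$ be a new name. If $\Gamma,ac\subseteq_0uz\Rightarrow\Delta$, then $\Gamma\Rightarrow\Delta$.
\item[$(Q8)$] Let $\Gamma$ contain $u\subseteq_kv$ and $a^i\subseteq_0u$ for $0\le i\le k$. If $\Gamma,\varphi\Rightarrow\Delta$ for every $\varphi\in D(a^0,\dots,a^k;v)$, then $\Gamma\Rightarrow\Delta$.
\item[$(Q9)$] Let $a^0,\dots,a^n$ be disjoint sequences of new names. If $\Gamma,a^0\subseteq_0x,\dots,a^n\subseteq_0x\Rightarrow D(a^0,\dots,a^n;y)$, then $\Gamma\Rightarrow x\subseteq_ny$.
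\end{enumerate}
The axioms are the sequents with $\Gamma\cap\Delta\ne\emptyset$. The rules $Q1$--$Q6$ act on the left: if one of them yields $\varphi$ from atoms in $\Gamma$, then $\Gamma\Rightarrow\Delta$ follows from $\Gamma,\varphi\Rightarrow\Delta$. We write $\Sigma\vdash\varphi$ if $\Sigma\Rightarrow\varphi$ is derivable.
\end{definition}

\begin{lemma}[Soundness]
If $\Sigma\vdash x\subseteq_ny$, then $\Sigma\models x\subseteq_ny$.
\end{lemma}
\begin{proof}
We check that the rules preserve validity. The rules $Q1$--$Q5$ are sound \cite{H}. Between names, $\subseteq_0$ is equality, which gives $Q6$. For $Q7$, choose an assignment $s$ for which $s(u)$ is the value of $a$, and give $c$ the constant value $s(z)$. For $Q8$, among $k+1$ tuples of $T[u]$, two are equal or one is in $T[v]$. For $Q9$, if $x\subseteq_ny$ fails, let the $a^i$ denote $n+1$ different missing tuples. Finally, a counterexample to $\Sigma\models x\subseteq_ny$ is nonempty, and it remains a counterexample when the names are given constant values.
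\qed\end{proof}

\begin{theorem}[Completeness]
Let $\Sigma\cup\{x\subseteq_ny\}$ be a finite set of quantity atoms of any arities. If $\Sigma\models x\subseteq_ny$, then $\Sigma\vdash x\subseteq_ny$.
\end{theorem}
\begin{proof}
Suppose $\Sigma\nvdash x\subseteq_ny$, and let $w$ list the variables involved. Take disjoint sequences of names $a^0,\dots,a^n$ of length $|x|$. Put $\Gamma_0=\Sigma\cup\{a^i\subseteq_0x\mid i\le n\}$ and $\Delta=D(a^0,\dots,a^n;y)$. By $Q9$, the sequent $\Gamma_0\Rightarrow\Delta$ is underivable.

If $\Gamma_j\Rightarrow\Delta$ is underivable and one of $Q1$--$Q8$ applies to it, then some premise $\Gamma_{j+1}\Rightarrow\Delta$ is underivable. There are countably many applications over $w$ and the names, if we disregard the choice of the new name in $Q7$. We treat each of them at some stage after it becomes available. The union $\Gamma$ of the $\Gamma_j$ is disjoint from $\Delta$ and closed under $Q1$--$Q6$. For each application of $Q7$ or $Q8$, it contains one of the atoms that the rule adds.

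By $Q1$, $Q2$ and $Q6$, the condition $c\subseteq_0c'\in\Gamma$ defines an equivalence relation on names. Let $\bar a$ be the tuple of classes of $a$. By $Q3$, $Q4$ and $Q6$, we have $a\subseteq_0b\in\Gamma$ if and only if $\bar a=\bar b$. Let $T$ consist of the assignments $s$ such that $s(w)=\bar b$ for some $b\subseteq_0w\in\Gamma$. For $u$ over $w$,
\[ T[u]=\{\bar a\mid a\subseteq_0u\in\Gamma\}, \]
where the inclusion from left to right uses $Q3$ and $Q4$, and the other uses $Q7$ and $Q3$. With $Q2$, it follows that $\bar a\in T[u]$ if and only if $a\subseteq_0u\in\Gamma$.

Let $u\subseteq_kv\in\Sigma$. By $Q8$, among any $k+1$ tuples of $T[u]$, two are equal or one is in $T[v]$. So $e_T(u,v)\le k$. Since $\Gamma\cap\Delta=\emptyset$, the tuples $\bar a^0,\dots,\bar a^n$ are distinct elements of $T[x]\setminus T[y]$. The set $T$ may be infinite, but by Lemma~\ref{basic} it has a finite image that satisfies $\Sigma$ and not $x\subseteq_ny$.
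\qed\end{proof}

As in \cite{CFP}, a \emph{$k$-ary axiomatization} is a set of sound rules, each leading from at most $k$ atoms to an atom, that derives all consequences of every finite assumption set. Exact inclusion has one with $k=2$, while inclusion with Boolean constants has none \cite{H2}.

\begin{theorem}[No $k$-ary axiomatization]
For no $k$ do quantity atoms have a $k$-ary axiomatization. This holds already for assumption sets with arities at most two and approximations in $\{0,1\}$.
\end{theorem}
\begin{proof}
Let $m=k+1$ and $z_0=x$. Let $\Sigma$ contain $z_m\subseteq_0y$ and, for $1\le j\le m$,
\begin{gather*}
z_{j-1}p_j\subseteq_0f_jg_j,\quad q_jx\subseteq_0f_jg_j,\quad q_j\subseteq_0y,\quad r_j\subseteq_0y,\\
\varphi_j:=f_jg_j\subseteq_1r_jz_j .
\end{gather*}
Suppose $T\models\Sigma$ and $c\in T[x]\setminus T[y]$. If $c\in T[z_{j-1}]$, then $T[f_jg_j]$ contains pairs $cd$ and $d'c$ with $d'\in T[y]$. They differ, and the first is not in $T[r_jz_j]$. So the second is, and $c\in T[z_j]$. By induction $c\in T[z_m]\subseteq T[y]$, a contradiction. Hence $\Sigma\models x\subseteq_0y$.

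The unary projections of the exact atoms form a graph with the edges $z_{j-1}\to f_j$, $q_j\to f_j$, $p_j\to g_j$, $x\to g_j$, $q_j\to y$, $r_j\to y$ and $z_m\to y$. It has no path of length two. Let $S$ be a set of variables closed under the edges. By (\ref{cut}) with $l=1$, the team $T_S$ satisfies the exact atoms, and it violates $\varphi_j$ just when $f_j,g_j\in S$ and $r_j,z_j\notin S$. For $1\le i\le m$, let $T_i$ be the team for $S=\{z_0,\dots,z_{i-1},f_1,\dots,f_i,g_1,\dots,g_m\}$. It satisfies $\Sigma\setminus\{\varphi_i\}$ and violates $x\subseteq_0y$.

We claim that every other consequence $u\subseteq_nv$ of $\Sigma$ fails in at most one $T_i$. We may assume $u\ne v$. Let $\Sigma^0$ be $\Sigma$ with all approximations set to $0$. Then $\Sigma^0\models u\subseteq_0v$, as otherwise $n+1$ disjoint copies of a counterexample would refute $\Sigma\models u\subseteq_nv$. By the completeness theorem of \cite{CFP}, a chain of permuted projections of atoms in $\Sigma^0$ leads from $u$ to $v$. In particular, $|u|\le2$, and only variables of $\Sigma$ occur.

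Let $|u|=1$. Unary errors in $T_i$ are at most $1$, so assume $n=0$. It suffices to show that $u\to v$ is an edge. Suppose it is not. If $u\ne x$, let $S$ consist of $u$ and its successors; then $S$ contains no pair $f_j,g_j$. Otherwise $v\ne y$, and we let $S$ consist of all variables except $v$ and its predecessors; then $S$ meets each pair $r_j,z_j$. In both cases $T_S$ satisfies $\Sigma$ and violates $u\subseteq_0v$, a contradiction.

Let $|u|=2$. The chain uses atoms of a single index $j$, and it can use $\varphi_j$ only as its last step. If it does not use $\varphi_j$, then $u\subseteq_0v$ holds in every $T_i$. If it does, then $n\ge1$, since by the unary case $\Sigma$ implies no nontrivial atom $u'\subseteq_0r_j$. So $u\subseteq_nv$ holds in $T_i$ for $i\ne j$. This proves the claim.

In a $k$-ary derivation from $\Sigma$, the first occurrence of $x\subseteq_0y$ would follow from at most $k$ other consequences. Some $T_i$ satisfies all of them, so the rule used would be unsound.
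\qed\end{proof}

\subsubsection{Encoding tilings.}
We now prepare the lower bounds for both variants. Fix a tile set $W$ from Lemma~\ref{tiles}. A \emph{label} is a tile with two bits $\lambda$ and $\beta$, where $\lambda=1$ is allowed only if its west is white, and $\beta=1$ only if its south is white. Number the labels $1,\dots,m$, so that $1$ is the unique label with $\lambda=\beta=1$. Write $t\to t'$ if the east of $t$ is the west of $t'$ and their bits $\beta$ agree. Write $t\uparrow t'$ if the north of $t$ is the south of $t'$ and their bits $\lambda$ agree.

\begin{definition}
A \emph{board} is a finite set $C$ with permutations $H,V$ and a labelling $\chi:C\to\{1,\dots,m\}$. A point with label $1$ is a \emph{corner}. A point $\xi$ is \emph{faulty} unless $HV\xi=VH\xi$ and
\[ \chi(\xi)\to\chi(H\xi),\quad \chi(V\xi)\to\chi(HV\xi),\quad \chi(\xi)\uparrow\chi(V\xi),\quad \chi(H\xi)\uparrow\chi(VH\xi). \]
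\end{definition}

\begin{lemma}\label{boards}
\begin{enumerate}[label=(\roman*)]
\item A $P\times P'$ solution of $W$ gives a board on $\mathbb Z_P\times\mathbb Z_{P'}$, with the unit shifts as $H$ and $V$, that has no faulty point and has the origin as its only corner.
\item If $W$ has no solution, then every board has at least as many faulty points as corners.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), label each cell by its tile, with $\lambda=1$ exactly in column $0$ and $\beta=1$ exactly in row $0$.

For (ii), let $o$ be a corner and $\xi_{ij}=H^iV^jo$ for $i,j\ge0$. Let $P,P'\ge1$ be least such that $\lambda(\xi_{P0})=1$ and $\beta(\xi_{0P'})=1$. They exist since $H$ and $V$ have finite order. Suppose that no $\xi_{ij}$ with $i<P$ and $j<J$ is faulty. Induction on $i$ gives $V\xi_{ij}=\xi_{i,j+1}$ for $i\le P$ and $j<J$. So the labels match around each of these $PJ$ unit squares, and
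\begin{equation}\label{columns}
\lambda(\xi_{ij})=\lambda(\xi_{i0})\quad\text{for }i\le P,\ j\le J.
\end{equation}
If $J=P'$, then also $\beta(\xi_{ij})=\beta(\xi_{0j})$ in this range. Columns $0$ and $P$ then have white west sides, and rows $0$ and $P'$ have white south sides. The tiles with $i<P$ and $j<P'$ would form a solution.

Hence there is a least $J<P'$ such that some $\xi=\xi_{IJ}$ with $I<P$ is faulty. Assign one such $\xi$ to $o$. By (\ref{columns}), $I$ is the least $i\ge0$ with $\lambda(H^{-i}\xi)=1$. Further, $J$ is the least $j\ge0$ with $\beta(V^{-j}H^{-I}\xi)=1$. So $\xi$ determines $o=V^{-J}H^{-I}\xi$, and the assignment is injective.
\qed\end{proof}

In the next two lemmas, letters in atoms denote single variables. For use in Section~\ref{ratio}, we allow any rational $N\ge0$ as a bound on the error. Fix variables $y,y',z$. A team is \emph{reduced} if $T[y]=T[y']=\{*\}$, and we then write $[w]=T[w]\setminus\{*\}$. A nonempty team $T$ satisfying $y'\subseteq_0y$ can be reduced by replacing all values in $T[y]$ with a new value $*$. No error increases, and afterwards $|[w]|$ equals the original $e_T(w,y)$.

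We use two gadgets, with new variables $f,g,f',g'$ at each occurrence:
\begin{align*}
\Sum_N(a,a';b,b')=\{&ay\subseteq_0fg,\ yb\subseteq_0fg,\ fg\subseteq_Na'b'\},\\
\Dis_N(a,b)=\{&ay\subseteq_0fg,\ f'g'\subseteq_0fg,\ f'\subseteq_0b,\ b\subseteq_0g',\\
&z\subseteq_0f,\ fg\subseteq_Nyy'\}.
\end{align*}
To build models, we partition the variables into blocks and give each block a set of tuples. The resulting \emph{block team} contains the constant assignment $*$. For each tuple of each block, it also contains the assignment with this tuple on the block and $*$ elsewhere; see Table~\ref{blockteam}. Adding a block does not change $T[u]$ for any sequence $u$ of old variables.

\begin{table}
\centering
\caption{A block team for $\Dis_2(a,b)$. Each row is a block and each column an assignment.}\label{blockteam}
$\begin{array}{l@{\quad}*{8}{c@{\quad}}}
\toprule
yy'&{*}{*}&{*}{*}&{*}{*}&{*}{*}&{*}{*}&{*}{*}&{*}{*}&{*}{*}\\
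z&*&1&2&*&*&*&*&*\\
a&*&*&*&1&*&*&*&*\\
b&*&*&*&*&2&*&*&*\\
f'g'&{*}{*}&{*}{*}&{*}{*}&{*}{*}&{*}{*}&22&{*}{*}&{*}{*}\\
fg&{*}{*}&{*}{*}&{*}{*}&{*}{*}&{*}{*}&{*}{*}&22&1{*}\\
\bottomrule
\end{array}$
\end{table}

\begin{lemma}\label{gadgets}
Let $T$ be a reduced team.
\begin{enumerate}[label=(\roman*)]
\item If $T\models\Sum_N(a,a';b,b')$, then $|[a]\setminus[a']|+|[b]\setminus[b']|\le N$.
\item If $T\models\Dis_N(a,b)$, then $|[a]\cap[b]|\le N-|[z]|$.
\end{enumerate}
Conversely, a reduced block team can be extended by new blocks to satisfy the first gadget if the inequality in (i) holds and $a',b'$ lie in different blocks. It can be extended to satisfy the second if $[a],[b]$ are disjoint subsets of $[z]$ and $|[z]|\le N$.
\end{lemma}
\begin{proof}
For (i), the set $T[fg]\setminus T[a'b']$ contains $(\xi,*)$ for each $\xi\in[a]\setminus[a']$, and $(*,\xi)$ for each $\xi\in[b]\setminus[b']$.

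For (ii), the set $T[fg]$ contains $(\xi,*)$ for each $\xi\in[a]$. For each $\xi\in[b]$, it contains a pair $(\eta,\xi)$ with $\eta\in[b]\cup\{*\}$. For each $\xi\in[z]\setminus([a]\cup[b])$, it contains a pair beginning with $\xi$. These pairs differ from each other and from $(*,*)$. Thus
\[ N\ge|[a]|+|[b]|+|[z]\setminus([a]\cup[b])|\ge|[z]|+|[a]\cap[b]|. \]

For the converse of (i), give $fg$ the tuples $([a]\times\{*\})\cup(\{*\}\times[b])$. For the converse of (ii), give $f'g'$ the pairs $(\xi,\xi)$ with $\xi\in[b]$, and give $fg$ these pairs together with $([z]\setminus[b])\times\{*\}$.
\qed\end{proof}

Let $\Theta(N)$ consist of the following atoms, where $t,t'$ range over labels.
\begin{enumerate}[label=(T\arabic*),align=left]
\item $y'\subseteq_0y$, $h_1h_2\subseteq_Nyy'$, $v_1v_2\subseteq_Nyy'$, and $z\subseteq_0h_i$, $z\subseteq_0v_i$ for $i=1,2$.
\item $a_t\subseteq_0z$, $a_tb_t\subseteq_0h_1h_2$, $c_td_t\subseteq_0h_1h_2$, $a_tc_t\subseteq_0v_1v_2$, $b_td_t\subseteq_0v_1v_2$.
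\item $\Dis_N(a_t,a_{t'})$ for $t<t'$; $\Dis_N(b_t,a_{t'})$ unless $t\to t'$; and $\Dis_N(c_t,a_{t'})$ unless $t\uparrow t'$.
\item $\Sum_N(w_{t-1},w_t;z,a_t)$, where $w_0=z$ and $w_m=y$.
\end{enumerate}
The variable $z$ holds the points of a board, and $a_t$ holds those with label $t$. Put $K=32m^2$.

\begin{lemma}\label{encoding}
\begin{enumerate}[label=(\roman*)]
\item For a board $C$ with $N$ points, none of them faulty, there is a reduced block team satisfying $\Theta(N)$ in which $[z]=C$, $[a_1]$ is the set of corners, and each block has at most $2N$ tuples.
\item If $W$ has no solution, then $|[a_1]|\le K(N-|[z]|)$ in every reduced team satisfying $\Theta(N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), give the block $yy'$ no tuples and the block $z$ the set $C$. Give $h_1h_2$ and $v_1v_2$ the graphs of $H$ and $V$. Give $a_tb_tc_td_t$ the tuples $(\xi,H\xi,V\xi,HV\xi)$ with $\chi(\xi)=t$. For $0<t<m$, give $w_t$ the points with labels above $t$. Then (T1) and (T2) hold. The pairs of sets in (T3) are disjoint, and $[w_{t-1}]\setminus[w_t]=[a_t]$. So Lemma~\ref{gadgets} supplies blocks for (T3) and (T4).

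For (ii), let $C=[z]$, $\varepsilon=N-|C|$ and $R=T[h_1h_2]\setminus\{(*,*)\}$. By (T1), $|R|\le N$. For each $\xi\in C$, choose one pair of $R$ beginning with $\xi$, and let $R_1$ be the set of chosen pairs. Define $R_2$ likewise with second entries. Both have size $|C|$. So $\varepsilon\ge0$, $|R\setminus R_1|\le\varepsilon$ and $|R_1\cap R_2|\ge|C|-\varepsilon$. The set $R_1\cap R_2$ is a partial injection from $C$ to $C$, and we extend it to a permutation $H$. For all but at most $2\varepsilon$ \emph{exceptional} points $\xi\in C$, the pair $(\xi,H\xi)$ is the only pair in $R$ beginning with $\xi$. Obtain $V$ from $v_1v_2$ in the same way.

By Lemma~\ref{gadgets}, each intersection belonging to a gadget in (T3) has at most $\varepsilon$ points, and (T4) gives $|[a_t]|\ge|[w_{t-1}]\setminus[w_t]|-\varepsilon$. Since $[w_0]=C$ and $[w_m]=\emptyset$, summing gives $\sum_t|[a_t]|\ge|C|-m\varepsilon$. Therefore
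\[ \Big|\bigcup_t[a_t]\Big|\ge|C|-m\varepsilon-\binom m2\varepsilon\ge|C|-m^2\varepsilon, \]
and this union is contained in $C$. Call a point of $C$ \emph{regular} if it is exceptional for neither $H$ nor $V$, lies in some $[a_t]$, and lies in none of the intersections from (T3). At most $(4+m^2+3m^2)\varepsilon\le8m^2\varepsilon$ points are not regular. Let $\chi(\xi)$ be the least $t$ with $\xi\in[a_t]$, or any label if there is none. We obtain a board in which all points of $[a_1]$ are corners.

Let $\xi$ be regular, let $t=\chi(\xi)$, and choose $s\in T$ with $s(a_t)=\xi$. By (T2), $s(b_t)=H\xi$ and $s(c_t)=V\xi$. If $H\xi$ is regular, then it lies in $[b_t]\cap[a_{\chi(H\xi)}]$, so $t\to\chi(H\xi)$. Similarly, $t\uparrow\chi(V\xi)$ if $V\xi$ is regular. If both are regular, then $HV\xi=s(d_t)=VH\xi$. Applying the same observations at $H\xi$ and $V\xi$, we see that $\xi$ is not faulty when $\xi,H\xi,V\xi,HV\xi$ are all regular. So at most $32m^2\varepsilon$ points are faulty, and Lemma~\ref{boards} gives the claim.
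\qed\end{proof}

\begin{theorem}[Complexity]\label{complexity}
For finite sets of quantity atoms with approximations in binary, deciding whether $\Sigma\models x\subseteq_ny$ is coNEXPTIME-complete. It remains so under either of the following restrictions.
\begin{enumerate}[label=(\alph*)]
\item The assumptions have arity at most two, and the conclusion is unary.
\item All atoms have the same arity, which is part of the input, and $n=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{basic}, a failed implication over $\nu$ variables has a counterexample with at most $((n+1)|x|+1)^\nu$ assignments. It can be guessed and checked in exponential time.

For hardness, fix a language in NEXPTIME. From an input word, compute a machine $M$ that writes the word and runs the recognizer. Compute also a polynomially bounded $r\ge2$ such that, if $M$ accepts, it does so within $2^r-2$ steps. Let $P$ be the product of the first $r$ primes, and let $W$ be the tile set of $M$. We construct implications that fail exactly when $M$ accepts.

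(a) Let $N=P^2$ and $\Sigma=\Theta(N)\cup\{z\subseteq_{N-1}a_1\}$, with the conclusion $z\subseteq_{N-1}y$. If $M$ accepts, Lemmas~\ref{tiles}, \ref{boards} and~\ref{encoding} give a reduced model of $\Theta(N)$ with $|[z]|=N$ and $|[a_1]|=1$. This is a counterexample. If $M$ does not accept, a counterexample would give a reduced model of $\Sigma$ with $|[z]|\ge N$. By Lemma~\ref{encoding}, $[a_1]=\emptyset$, which contradicts $z\subseteq_{N-1}a_1$.

(b) Identify the labels with $\mathbb Z_m$, and let $\Omega=\mathbb Z_P^2\times\mathbb Z_m$ and $G=\Omega\times\Omega$. We first express acceptance by constraints $|(X+g)\setminus Y|\le k$, where $g\in G$, and each of $X,Y$ is an unknown subset of $G$ or one of the constants $\emptyset$ and $\{0\}$. Such constraints include inclusions and upper bounds on sizes.

Call a set $g_0+\sum_i\{0,g_i,2g_i,\dots,k_ig_i\}$ with at most six summands a \emph{box}. By repeated doubling, a box arises from $\{g_0\}$ in polynomially many steps $X\mapsto X\cup(X+g)$. Using one unknown per step, we can force an unknown to contain a given union of polynomially many boxes. Bounding its size by that of the union forces equality.

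Let $E$ be the set of pairs $((\xi,t),(\eta,t'))\in G$ such that $\eta-\xi=(0,0)$ implies $t=t'$, $\eta-\xi=(1,0)$ implies $t\to t'$, and $\eta-\xi=(0,1)$ implies $t\uparrow t'$. For fixed $t,t'$, only differences in $\{0,1\}^2$ can be excluded. So $E$ is a union of at most $6m^2$ boxes, and its size is computable in polynomial time. The set $G$ and the diagonal $I$ of $\Omega\times\Omega$ are boxes. We may therefore use $E$, $G$ and $I$ in constraints. With $o=((0,0),1)$, we require of unknowns $A,B,F$ that
\begin{itemize}
\item $A$ is closed under adding the generators of $\{0\}\times\Omega$, $B$ is closed under adding those of $\Omega\times\{0\}$, and $|A|,|B|\le P^2|\Omega|$;
\item $(o,o)\in F\subseteq A\cap B\cap E$, $|G\setminus F|\le|G|-P^4$ and $|I\setminus F|\le|\Omega|-P^2$.
\end{itemize}
The first line says that $A=Z\times\Omega$ and $B=\Omega\times Z'$ with $|Z|,|Z'|\le P^2$. The second then says that $Z=Z'$, $|Z|=P^2$, $o\in Z$ and $F=Z\times Z\subseteq E$. Such sets $Z$ are precisely the graphs of the labellings of $\mathbb Z_P^2$ with no faulty point and a corner at the origin. By Lemmas~\ref{tiles} and~\ref{boards}, the constraints are solvable if and only if $M$ accepts.

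It remains to turn the constraints into atoms. The group $G$ is a product of $4r+2$ cyclic groups of polynomial order. Disjoint cycles thus represent it as a group of permutations of $\{1,\dots,l\}$, with $l$ polynomial. For a sequence or tuple $u$ of length $l$, write $u\pi=u_{\pi(1)}\dots u_{\pi(l)}$. Give each unknown or constant $X$ a sequence $\vec X$ of $l$ new variables. Call the sequences of $\{0\}$ and $\emptyset$ respectively $x$ and $w$, and let $y$ be a further new sequence. Let $\Sigma$ contain $\vec Xg\subseteq_k\vec Y$ for each constraint $|(X+g)\setminus Y|\le k$. Add
\[ x\subseteq_1w,\qquad w\subseteq_0y,\qquad wg\subseteq_0w,\qquad x\tau\subseteq_0y, \]
for each generator $g$ of $G$ and each transposition $\tau$ of $\{1,\dots,l\}$.

Suppose $T\models\Sigma$ and $c\in T[x]\setminus T[y]$. Each $c\tau$ lies in $T[y]$, so the entries of $c$ are distinct and $g\mapsto cg$ is injective. Interpret $X$ as $\{g\in G\mid cg\in T[\vec X]\}$. Since $T[w]$ is closed under $G$ and omits $c$, the sequence $w$ yields $\emptyset$. By $x\subseteq_1w$, the sequence $x$ yields $\{0\}$. Each constraint now follows from its atom.

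Conversely, take a solution of the constraints, and regard $y$ as the sequence of the set of all transpositions. Let $S$ consist of the sequences $\vec X\pi^{-1}$ with $\pi\in X$, for all these sets $X$, and let $c=1\dots l$. Then $c\pi\in T_S[\vec X]$ if and only if $\pi\in X$. The tuples that are not rearrangements of $c$ are the same for all sequences of length $l$. Hence $T_S$ satisfies $\Sigma$ and violates $x\subseteq_0y$.
\qed\end{proof}

\section{Ratio approximate inclusion}\label{ratio}

We turn to errors measured against the size of the team.

\begin{definition}[\cite{H}]
For rational $p\in[0,1]$, a team $T$ satisfies the ratio atom $x\subseteq_py$ if $e_T(x,y)\le p|T|$.
\end{definition}

The bound $N$ in $\Theta(N)$ can now grow with the team, so there is no limit on the size of the board. However, Theorem~\ref{complexity}(a) excluded faulty points by using both $N$ and $N-1$ as bounds, and fixed ratios cannot do this for all $N$. Instead, we demand more corners than Lemma~\ref{encoding} permits in the absence of a solution.

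\begin{theorem}[Undecidability]\label{undecidable}
For finite sets of ratio atoms, deciding whether $\Sigma\models x\subseteq_py$ is $\Pi^0_1$-complete. This holds even if the assumptions have arity at most two and the conclusion is unary.
\end{theorem}
\begin{proof}
In a counterexample, the variables outside the atoms can be replaced by one variable that numbers the assignments. So counterexamples can be enumerated, and the problem is in $\Pi^0_1$.

For hardness, let $W$ be the tile set of a machine $M$, and let $\Theta$ and $K$ be as above. Take new variables $x,z',u_1,\dots,u_{K-1}$, and put $u_0=x$ and $u_K=a_1$. For rational $n\ge0$, consider the set of quantity atoms
\[ \Lambda(n)=\Theta(Kn)\cup\{z'\subseteq_0z'\}\cup\bigcup_{j=1}^K\Sum_n(u_{j-1},u_j;x,z). \]
Its number $\nu$ of variables does not depend on $n$. Let $L=5\nu K$. Obtain the set $\Sigma$ of ratio atoms by replacing the bounds $0$, $n$ and $Kn$ with the ratios $0$, $1/L$ and $K/L$. Then a team $T$ satisfies $\Sigma$ if and only if it satisfies $\Lambda(|T|/L)$. We show that $\Sigma\models x\subseteq_{K/L}y$ if and only if $W$ has no solution. By Lemma~\ref{tiles}, the latter means that $M$ does not accept, which is a $\Pi^0_1$-complete property.

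Suppose that $W$ has no solution and that $T$ is a counterexample. Fix $n=|T|/L$ and $N=Kn$, and then reduce $T$. The reduced team satisfies the quantity atoms $\Lambda(n)$, and $|[x]|>N$. By Lemma~\ref{gadgets},
\[ |[u_{j-1}]|-|[u_j]|+|[x]|-|[z]|\le n\qquad(1\le j\le K). \]
Summing over $j$ gives
\[ |[a_1]|\ge|[x]|-N+K(|[x]|-|[z]|)>K(N-|[z]|), \]
contrary to Lemma~\ref{encoding}(ii).

Now suppose that $W$ has a solution with $A$ cells. Put $n=2A$ and $N=Kn$. Take $2K$ disjoint copies of the board from Lemma~\ref{boards}(i). They form a board $C$ with $N$ points, $2K$ corners and no faulty point. Start from its block team in Lemma~\ref{encoding}(i), and add a block $x$ holding $C$ and one new value. Then $|[x]\setminus[z]|=1$, and
\[ |[x]\setminus[a_1]|=N+1-2K\le K(n-1). \]
So we can add blocks $u_1,\dots,u_{K-1}$ such that $[u_0]\supseteq\dots\supseteq[u_K]$ and each step removes at most $n-1$ values. By Lemma~\ref{gadgets}, further blocks make the $K$ new gadgets true.

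Each block has at most $2(N+1)\le4N$ tuples, so the team has at most $1+4\nu N\le Ln$ assignments. Give the block $z'$ just enough values to bring the size to $Ln$. The resulting team $T$ satisfies $\Lambda(n)$, and hence $\Sigma$. But $e_T(x,y)=N+1>(K/L)|T|$.
\qed\end{proof}

\begin{corollary}
For finite sets of ratio atoms of arity at most two, no sound and complete proof system has a recursively enumerable derivability relation. Moreover, the size of a smallest counterexample has no computable bound.
\end{corollary}
\begin{proof}
The failed implications are recursively enumerable, so either would give a decision procedure.
\qed\end{proof}

The corollary also covers systems with auxiliary variables or with unboundedly many premises.

\section{Conclusion and future work}

Over finite teams and finite assumption sets, the two variants of approximate inclusion separate at arity two. Quantity atoms of all arities have a complete sequent system but no $k$-ary axiomatization, and their implication problem is coNEXPTIME-complete for approximations in binary. For ratio atoms, the problem goes from PTIME at arity one \cite{H} to $\Pi^0_1$-complete at arity two. We close with three questions.

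The lower bounds in Theorem~\ref{complexity} use exponentially large approximations. What is the complexity when the approximations are written in unary?

The gap between the two cases in Theorem~\ref{undecidable} shrinks as the solution grows. Can the least ratio implied for a given inclusion still be computed to any prescribed precision?

Our reductions use atoms that compare a sequence with a rearrangement of itself, or that link many sequences through shared variables. Which syntactic restrictions, apart from unarity, make implication decidable for ratio atoms?

\end{document}
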